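# Density Estimation from Unweighted Nearest Neighbor Graphs on the Line: The $n^{1/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An unweighted $k$-nearest neighbor graph lists the neighbors of each sample point and discards all distances. Von Luxburg and Alamgir asked whether the sampling density can be recovered from it, and showed that on the line $k\gg n^{2/3}(\log n)^{1/3}$ suffices. Later simulations suggested that logarithmic degree might be enough. We determine the degree needed in dimension one: up to logarithmic factors, it is $n^{1/4}$. For Lipschitz log-densities and $k\le n^{1/3}$, the minimax error is $\min\{1,\sqrt n/k^2\}$ up to logarithmic factors, and consistent estimation remains possible for all larger $k=o(n)$. The upper bound combines a log-concave posterior with an occupation estimate for a walk that jumps to the ends of neighborhoods. The lower bound tilts the sample while preserving every edge. The same rate governs recovery of the points themselves, and density estimation on a smooth curve.

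## 1 Introduction

Many learning methods begin by replacing a sample of $n$ points with its $k$-nearest neighbor graph. If the edges carry no weights, every vertex has out-degree $k$, in dense and sparse regions alike. It is then unclear whether the graph retains the density, on which clusters and distances depend.

Von Luxburg and Alamgir [1] showed that it does when $k$ is large. Hashimoto, Sun and Jaakkola [2] extended the result, observed good performance near $k=\log n$, and suggested that the true requirement might be far below the known one. This leaves a basic question: *how sparse can the graph be before the density is lost?*

We answer it on the line, the setting of the proof in [1]. A heuristic indicates the answer. The graph compares sample points with the midpoints of windows of about $k$ points. A log-density of slope $\alpha$ displaces each midpoint by about $\alpha k^2/n$ sample spacings. If each of the $n$ midpoints supplied an independent measurement, accurate to one spacing, we could detect $\alpha\approx\sqrt n/k^2$.

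This prediction could fail in either direction. The comparisons are exact, so they might reveal much more than noisy measurements. On the other hand, the positions are unknown, and the observable imbalance between left and right neighbors fluctuates by $\sqrt k$. We prove that the prediction is nevertheless correct.

### 1.1 Our contributions

**Degree threshold.** Consistent estimation is impossible for $k=O(n^{1/4}/\log^{3/2}n)$. It is possible whenever $n^{1/4}\log^Cn\le k=o(n)$, for an absolute constant $C$.

**Minimax rate.** For $k\le n^{1/3}$, we determine the optimal uniform error up to logarithmic factors.

**Endpoint walk.** We bound posterior variances through a random walk on the line that, on the relevant time scale, spreads like a planar martingale.

**Edge-preserving deformation.** We bound the total variation distance between graph laws using a vector field tangent to all neighbor constraints.

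All proofs are in Appendix A.

## 2 Related works

**Recovery from neighbor graphs.** Unweighted shortest paths converge to a metric distorted by the density [3]. The estimator of [1] integrates local differences in edge counts. The estimator of [2] uses the stationary distribution of the directed walk. In dimension $d$, its guarantee requires $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ and an equicontinuity hypothesis. Both results have exponent $2/3$ on the line.

**Ordinal embedding.** Complete distance comparisons asymptotically determine a sample up to similarity [4, 5]. Terada and von Luxburg [6] study embedding from the neighbor graph under the degree condition above. Arias-Castro [5] obtains consistency for $k\gg\sqrt{n\log n}$ when all distance comparisons within neighborhoods are also observed. We use the graph alone.

**Techniques.** Our occupation estimate adapts the Alexandrov–Bakelman–Pucci method, whose discrete versions are due to Lawler [7] and Kuo and Trudinger [8]. The count of cube vertices near a subspace is in the spirit of Odlyzko [9]. Deformations that preserve hard constraints appear in the work of Richthammer [10] and Miloś and Peled [11] in statistical mechanics.

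## 3 Mathematical Background

**Observation model.** Draw $n$ independent points from a density $p$. We observe the directed graph joining each point to its $k$ nearest other points. We write $X_1<\dots<X_n$ for the sorted sample and index vertices accordingly, but this order is not observed.

**Assumption 1.** The density $p$ is supported on $[0,1]$, where $f=\log p$ is $1$-Lipschitz.

**Risk.** An estimator assigns a number $\hat f_i$ to each vertex. The minimax risk under Assumption 1 is
$$
\mathcal R_n(k)=\inf_{\hat f}\sup_p\ \mathbb E\Big[1\wedge\max_{i,j}\big|\hat f_i-\hat f_j-f(X_i)+f(X_j)\big|\Big].
$$
The additive constant in $\hat f$ can be fixed afterwards, since $n^{-1}\sum_i1/p(X_i)=1+O_{\mathbb P}(n^{-1/2})$.

**Notation.** Throughout, $n$ is large and $c,C$ are positive absolute constants. We write $a\lesssim b$ for $a\le(\log n)^Cb$. A quantity is *negligible* if it is smaller than every fixed power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

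**Windows and midpoints.** Set $K=k+1$ and, for $1\le a\le n-K$,
$$
M_a=\tfrac12(X_a+X_{a+K}),\qquad J_a=\#\{i:X_a<X_i<M_a\}.
$$
Vertex $i$ and its neighbors form a window $\{a_i,\dots,a_i+k\}$. Since $X_i$ is closer to $X_a$ than to $X_{a+K}$ exactly when $X_i<M_a$,
$$
a_i=1+\#\{a:M_a<X_i\},\qquad a+J_a=\#\{i:a_i\le a\}.\tag{1}
$$

**Proposition 1.** *If $n^{1/4}\le k\le n/2$, then w.o.p. the graph determines the number $a_i$ of every vertex, and hence all the $J_a$, up to reflection of the sample.*

## 4 Local Scales and the Blockwise Posterior Estimator

The graph does not reveal lengths, so we estimate ratios of neighboring local scales. Suppose that $n^{1/4}\le k\le n^{5/9}$, and set
$$
T=2\big\lfloor\tfrac12\min\{K,n^{6/5}/K^2\}\big\rfloor,\quad B=K\sqrt T,\quad H=\lceil\sqrt T\log n\rceil,\quad N=5HK.
$$
Let $S_t=\varepsilon_1+\dots+\varepsilon_t$ be a simple symmetric random walk. Put $\xi=S_T/2$ if $|S_T|\le2H$, and $\xi=0$ otherwise.

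For a block of consecutive points $X_0<\dots<X_N$, write $Y_m=X_{mK}$ and define
$$
A_m=\sum_{\ell\in\mathbb Z}\kappa(\ell)(Y_{m+\ell}-Y_{m+\ell-1}),\qquad \kappa(\ell)=\mathbb E(\xi-|\ell|)_+,\qquad \theta=\log\frac{A_{3H}}{A_{2H}}.
$$
The weights vanish for $|\ell|\ge H$, are at most $\sqrt T$, and sum to $\mathbb E\xi^2/2\asymp T$. Thus $A_m$ is proportional to a local average of spacings. Summation by parts gives
$$
A_{m+1}-A_m=\mathbb E_\xi Y_{m+\xi}-Y_m.\tag{2}
$$

In the *reference model* $\mathbb P_0$, the sequence $(X_i)_{i\in\mathbb Z}$ has $X_0=0$ and independent standard exponential spacings.

**Definition 1.** The block estimator is the function of the counts given by
$$
\hat\theta=\mathbb E_0[\theta\mid J_0,\dots,J_{N-K}].
$$
Apply it to every complete sample block $X_{1+bHK},\dots,X_{1+bHK+N}$, $b\ge0$, to obtain $\hat\theta_b$. For vertex $i$, take the block $b$ whose first index is closest to $a_i$, and set
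$$
\hat f_i=-\sum_{b'<b}\hat\theta_{b'}.
$$

The true values $\theta_b$ telescope. Sampling fluctuations of the local scales therefore do not accumulate; only the errors $\hat\theta_b-\theta_b$ do.

## 5 Degree and Accuracy: a minimax study

### 5.1 The endpoint walk

We work in the reference model, with $k$ as in Section 4. Let
$$
r=\lceil\log^3n\rceil,\qquad s=2r^3,\qquad \delta=s^{-4},\qquad \sigma=s^9.
$$
Choose indices $(i_j)_{j\in\mathbb Z}$ with $i_0=0$, increments in $\{\sigma,\sigma+1\}$, and $i_{j+\nu}=i_j+K$ for some $\nu$. This is possible because $K\ge\sigma^2$. We call the points $Z_j=X_{i_j}$ the *skeleton*. Put
$$
\mu_j=\tfrac12(Z_j+Z_{j+\nu}),\qquad R(\mu_j)=\tfrac12(Z_{j+\nu}-Z_j),
$$
and extend $R$ by linear interpolation. The endpoint walk is
$$
W_{t+1}=W_t+\varepsilon_{t+1}R(W_t).
$$
We write $\mathsf P_x,\mathsf E_x$ for its law and expectation, given the configuration and $W_0=x$. For a function $h$, let $\|h\|_*^2=\sum_{y\in\mathbb Z}\sup_{[y,y+1]}h^2$.

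**Theorem 1.** *W.o.p., the configuration has both of the following properties.*

*(i) For all $|x|\le n^2$ and $y\in\mathbb R$, $\ \mathsf P_x(W_s\in[y,y+1])\lesssim K^{-1/2}$.*

*(ii) For all $|x|\le n$ and all $h$,*
$$
\sum_{t<T}\mathsf E_x|h(W_t)|\lesssim K^{1/4}\|h\|_*.
$$

Each jump has length about $K/2$, with a fluctuation of order $\sqrt K$. The signs and the accumulated fluctuations form the two coordinates of a martingale. Part (i) makes this martingale nondegenerate, and a planar convexity argument then gives (ii).

### 5.2 Posterior variance and risk

If we keep only a suitable part of the graph information, the posterior of the skeleton is log-concave with an explicit Hessian. That Hessian controls the generator of the endpoint walk. Combining this with (2) and Theorem 1 gives the next bound.

**Theorem 2.** *For $n^{1/4}\le k\le n^{5/9}$, $\ \mathbb E_0(\hat\theta-\theta)^2\lesssim\sqrt K/B^2$.*

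On one block, a sample from $p$ is close in law to a uniform sample. This transfers the estimate to every admissible density.

**Theorem 3.** *(i) If $n^{1/4}\le k\le n^{2/5}$, the estimator of Definition 1 gives*
$$
\mathcal R_n(k)\lesssim\frac{\sqrt n}{k^2}+\frac1{\sqrt k}.
$$
*(ii) If $n^{2/5}\le k=o(n)$, then $\mathcal R_n(k)\to0$.*

### 5.3 Lower bound and critical degree

**Theorem 4.** *For every $1\le k<n$,*
$$
\mathcal R_n(k)\ge c\min\Big\{1,\frac{\sqrt n}{k^2\log^3n}\Big\}.
$$

The proof compares the uniform density with truncated exponential densities, so additional smoothness does not remove the obstruction. The bound also applies to the symmetric and mutual neighbor graphs, which are functions of the directed one.

Theorems 3 and 4 place the threshold for consistency at $n^{1/4}$. They also match for $k\le n^{1/3}$, where $k^{-1/2}\le\sqrt n/k^2$.

**Corollary 5.** *Let $1\le k\le n^{1/3}$. Up to logarithmic factors, $\min\{1,\sqrt n/k^2\}$ is:*

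*(i) the value of $\mathcal R_n(k)$;*

*(ii) the minimax expected value of $\max_i|\hat X_i-X_i|$, with positions estimated up to reflection;*

*(iii) the value of $\mathcal R_n(k)$ when the graph is built from the points $\Gamma(X_i)\in\mathbb R^D$, for a fixed injective unit-speed $C^4$ curve $\Gamma$.*

## 6 Discussion

On the line, an unweighted neighbor graph needs polynomial degree to retain the density, and the critical exponent is $1/4$. Near this threshold the graph is about as informative as $n$ independent midpoint measurements, each accurate to one spacing.

Several questions remain. 1. Is $k/n^{1/4}\to\infty$ the exact condition for consistency when $k=o(n)$? 2. What is the minimax rate for $k>n^{1/3}$? 3. Do the symmetric and mutual graphs attain the same threshold?

**Limitations.** 1. The results concern intrinsic dimension one, where the neighbor constraints are linear. 2. The logarithmic powers in the upper bound are large and have not been optimized. 3. The estimator requires integration over a polyhedral cone, and we do not study its practical performance.

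# Appendix

## A Proofs

### A.1 Standard tools

Auxiliary notation is local to each subsection. We use the following facts.

**Brascamp–Lieb inequality [12, 13].** Let a probability density be proportional to $e^{-\Phi}$ on an open convex set, where $\Phi$ is $C^2$ with positive definite Hessian. Every linear functional $\Lambda$ satisfies
$$
\operatorname{Var}\Lambda\le\mathbb E\sup_{u\ne0}\frac{\Lambda(u)^2}{\nabla^2\Phi(u,u)}.
$$

**Brenier's theorem [14].** Let $F$ be bounded, nonzero and compactly supported on $\mathbb R^2$. There is a convex function $\psi$ whose gradient pushes $F^2\,dz$ to Lebesgue measure on the centered disc of area $\|F\|_2^2$. It can be chosen $\|F\|_2$-Lipschitz on $\mathbb R^2$.

**Von Bahr–Esseen inequality [15].** Martingale differences satisfy $\mathbb E|\sum_jD_j|^\gamma\le2\sum_j\mathbb E|D_j|^\gamma$ for $1\le\gamma\le2$.

**Hardy's inequality.** For $\gamma>1$, Lipschitz $\varphi$ and a nonincreasing weight $w\ge0$,
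$$
\int_0^\infty\Big|\frac{\varphi(x)-\varphi(0)}x\Big|^\gamma w(x)\,dx\le\Big(\frac\gamma{\gamma-1}\Big)^\gamma\int_0^\infty|\varphi'|^\gamma w.
$$
This follows by applying the classical inequality to $|\varphi'|w^{1/\gamma}$.

**Order statistics.** Given any fixed collection of order statistics, the remaining points are independent samples from $p$ restricted to the intervening intervals. Also, by Bernstein's inequality, w.o.p.
$$
c(j-i)/n\le X_j-X_i\le C(j-i)/n\quad\text{whenever }j-i\ge\log^2n.\tag{3}
$$

### A.2 Proof of Proposition 1

The windows of vertices $i$ and $j$ share $(K-|a_i-a_j|)_+$ vertices. The graph therefore determines $|a_i-a_j|\wedge K$.

By (3), at most $C\log^2n$ midpoints lie between two consecutive sample points. Hence $a_{i+1}-a_i<K/2$, and all distances among any three consecutive distinct values of $a_i$ are known. These distances determine the values up to translation and reflection. The condition $\min_ia_i=1$ fixes the translation, and (1) gives the $J_a$. ∎

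### A.3 Proof of Theorem 1

Write $G_j=Z_{j+1}-Z_j$. Call a configuration *regular* if, whenever $|i_j|,|i_{j'}|\le n^3$,
$$
|G_j-\sigma|\le\delta\sigma,\qquad |Z_j-Z_{j'}-(i_j-i_{j'})|\le\sqrt{|i_j-i_{j'}|}\,\log n.
$$
This holds w.o.p. by Bernstein's inequality. The slopes of $R$ are $(G_{j+\nu}-G_j)/(G_{j+\nu}+G_j)$. On a regular configuration, throughout the region that our walks can reach, we therefore have
$$
\operatorname{Lip}(R)\le\delta,\qquad |R-K/2|\le\sqrt K\log n.\tag{4}
$$

**(i)** Fix $j$ with $|i_j|\le2n^2$ and an integer $y$. Let
$$
\pi=\mathsf P_{\mu_j}(|W_s-W_0-y|\le3\sigma),\qquad q=\lceil\log n\rceil.
$$
We bound the $q$th moment of $\pi$ by running $q$ independent walks.

*Step 1: dependence on the configuration.* For $|\ell|\le s+1$, let *zone* $\ell$ consist of the skeleton points whose sample index is within $K/8$ of $i_j+(\ell+1)K/2$. Let $D_\ell$ be the distance from the last point of zone $\ell$ to the first point of zone $\ell+1$. These $2s+2$ variables are independent of each other and of the spacings inside the zones. Each is Gamma distributed with shape at least $K/4$, so its density is at most $C/\sqrt K$.

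On a regular configuration, $|W_t-W_0-KS_t/2|\le s\sqrt K\log n$ for $t\le s$. The skeleton points defining $R(W_t)$ therefore belong to zones $S_t-1$ and $S_t+1$.

Take two regular configurations with the same spacings inside the zones. Mark the second by tildes and put $d=\tilde D-D$. After a common translation, zone $\ell$ is displaced by $\tau_\ell$, where $\tau_0=0$ and $\tau_{\ell+1}-\tau_\ell=d_\ell$. Run both walks with the same signs. When $S_t=\ell$,
$$
\tilde R(\tilde W_t)=R\Big(\tilde W_t-\frac{\tau_{\ell-1}+\tau_{\ell+1}}2\Big)+\frac{d_{\ell-1}+d_\ell}2.
$$
By (4) and induction, $|\tilde W_t-W_t|\le(2t+1)\|d\|_\infty$. Summing over the steps gives
$$
(\tilde W_s-\tilde W_0)-(W_s-W_0)=\tfrac12\langle v,d\rangle+O(\delta s^2\|d\|_\infty),\tag{5}
$$
where $v=\sum_{t<s}\varepsilon_{t+1}(e_{S_t-1}+e_{S_t})$ and the $e_\ell$ are coordinate vectors.

*Step 2: the vector $v$ avoids subspaces.* A simple random walk remains in an interval of length $O(r)$ for $s-2$ steps with probability at most $e^{-cs/r^2}$. So, except with probability $e^{-cr}$, it visits $4r$ levels of $4\mathbb Z$ by time $s-2$. After each first visit, the next two steps cancel with probability $1/2$, independently. With probability $1-e^{-cr}$, such a cancellation thus occurs at $r$ distinct levels.

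Condition on the walk at even times, select these $r$ pairs of steps, and condition on all other steps. The selected pairs are independently $(+,-)$ or $(-,+)$ with equal probability. Switching the pair at level $\ell$ changes $v$ by
$$
\pm(-e_{\ell-2}+e_{\ell-1}+e_\ell-e_{\ell+1}).
$$
These vectors are orthogonal, so $v$ is uniform on the vertices of an $r$-dimensional cube of side $2$.

Fix a subspace of dimension at most $q$. Vertices within $1/2$ of it project to $1$-separated points in a ball of radius $2\sqrt r$. There are at most $(5\sqrt r)^q$ such vertices. Hence $v$ is within $1/2$ of the subspace with probability at most $e^{-cr}$.

*Step 3: simultaneous hits.* Let $\mathbf A$ be the matrix whose rows are the vectors $v$ of the $q$ walks. Except with probability $qe^{-cr}$, each row is at distance at least $1/2$ from the span of the others. In that case $\|\mathbf A^{\mathsf T}z\|_2\ge\|z\|_2/(2\sqrt q)$ for all $z$.

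Choose a $q\times q$ submatrix $\mathbf A_0$ of maximal absolute determinant. By Cramer's rule, $\mathbf A=\mathbf A_0\mathbf C$ with all entries of $\mathbf C$ in $[-1,1]$. The smallest singular value of $\mathbf A_0$ is therefore at least $c/(q\sqrt s)$.

Fix the signs, the spacings inside the zones, and the $D_\ell$ outside the selected columns. Suppose that all $q$ walks hit the target in each of two regular configurations. Since $\sqrt q\,\delta s^2=o(1/(q\sqrt s))$, equation (5) gives $\|d\|_2\le Cq^{3/2}\sqrt s\,\sigma$. The selected variables must thus lie in a fixed cube of polylogarithmic side. Their density bound yields, for some $1\le\Lambda\lesssim1$,
$$
\mathbb E_0[\pi^q;\text{regular}]\le(\Lambda/\sqrt K)^q+qe^{-cr}\le2(\Lambda/\sqrt K)^q.
$$
By Markov's inequality, $\pi\le\Lambda\log n/\sqrt K$ w.o.p. A union bound covers all the relevant $j$ and $y$.

Finally, every $|x|\le n^2$ is within $\sigma$ of some $\mu_j$. By (4), walks from these two points with the same signs remain within $2\sigma$ for $s$ steps. This proves (i).

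**(ii)** Fix a regular configuration satisfying (i). Consider the planar martingale
$$
V_t=\Big(S_t,\ \frac{W_t-x-KS_t/2}{\sqrt K}\Big).
$$

*Step 1: nondegeneracy.* Given the walk up to time $t\le T$, the increment $\zeta=V_{t+s}-V_t$ is centered. We claim that, for some $1\le\Lambda\lesssim1$ and every unit vector $e$,
$$
|\zeta|\le\Lambda,\qquad \mathsf E\langle e,\zeta\rangle_+\ge1/\Lambda.\tag{6}
$$
The first bound follows from (4). If $|e_2|\le1/(2s\log n)$, then $|\langle e,\zeta\rangle|\ge1$ whenever $\zeta_1\ne0$, which has probability at least $1/2$.

Otherwise, the event $|\langle e,\zeta\rangle|\le a$ confines $W_{t+s}$ to at most $2s+1$ intervals of length $4as\sqrt K\log n$. By (i), it has probability at most $1/2$ for some $a$ with $1/a\lesssim1$. Since $\zeta$ is centered, (6) follows in both cases.

*Step 2: planar occupation.* Let $F\ge0$ be nonzero, compactly supported and constant on unit grid squares, and let $\psi$ be its Brenier potential. Choose a subgradient $b$ of $\psi$ at $V_t$. Still conditioning on the past, put
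$$
\bar\psi(z)=\psi(V_t+z)-\psi(V_t)-\langle b,z\rangle\ge0,\qquad \eta_t=\mathsf E\bar\psi(\zeta).
$$
The closed convex set $\{\bar\psi\le4\Lambda^2\eta_t\}$ contains $\zeta$ with probability at least $1-1/(4\Lambda^2)$. By (6), every half-plane $\{\langle e,\cdot\rangle>1/(2\Lambda)\}$ has probability at least $1/(2\Lambda^2)$. By separation, the convex set contains the centered disc of radius $1/(2\Lambda)$.

It follows that $|\nabla\psi-b|\le16\Lambda^3\eta_t$ almost everywhere on the disc of radius $1/(4\Lambda)$ around $V_t$. The pushforward property bounds the integral of $F^2$ over this disc by $C\Lambda^6\eta_t^2$. At least a quarter of the disc lies in the square containing $V_t$, so $F(V_t)\le C\Lambda^4\eta_t$.

Now $\mathsf E_x\eta_t=\mathsf E_x\psi(V_{t+s})-\mathsf E_x\psi(V_t)$. Summing over $t$, and using the Lipschitz bound on $\psi$ together with $\mathsf E_x|V_t|\lesssim\sqrt t$, gives
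$$
\sum_{t<T}\mathsf E_xF(V_t)\lesssim\sqrt T\,\|F\|_2.\tag{7}
$$

*Step 3: return to the line.* By Azuma's inequality, w.o.p. $V_t$ stays for all $t\le T$ in the rectangle
$$
[-T,T]\times[-\sqrt T\log^2n,\sqrt T\log^2n].
$$
For a unit square $Q$ meeting this rectangle, let $\mathcal Y(Q)$ be the set of integers $y$ such that $[y,y+1]$ contains $x+K\ell/2+\sqrt Kz$ for some $(\ell,z)\in\mathbb Z\times\mathbb R$ within distance $\Lambda$ of $Q$. On $Q$, define
$$
F^2=K^{-1/2}\sum_{y\in\mathcal Y(Q)}\sup_{[y,y+1]}h^2,
$$
and set $F=0$ on all other squares. When $V_t$ is in the rectangle, (i) and Cauchy–Schwarz bound the conditional expectation of $|h(W_{t+s})|$ by a polylogarithmic multiple of $F(V_t)$.

Since $T\le K$, a given $y$ allows only $O(\log^2n)$ values of $\ell$, and each determines $z$ to within $K^{-1/2}$. Thus $y$ belongs to $\mathcal Y(Q)$ for $\lesssim1$ squares, and $\|F\|_2\lesssim K^{-1/4}\|h\|_*$. The first $s$ steps and the exceptional event contribute $\lesssim\|h\|_*$. Equation (7) and $T\le K$ complete the proof. ∎

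### A.4 Proof of Theorem 2

*Step 1: a coarser observation.* Consider the skeleton points in the block, and the midpoints $\mu_j$ both of whose endpoints are in the block. Record the index $I(j)$ for which $Z_{I(j)}<\mu_j<Z_{I(j)+1}$.

In each skeleton interval $I$, select the two leftmost midpoints, or all of them if there are fewer. Let $r_I\le2$ be the number selected. Assign to them distinct sample points, chosen uniformly from the interior of the interval. Record on which side of its midpoint each assigned point lies. The resulting observation $\mathcal O$ is a function of the block's counts $J_a$ and independent randomness.

The skeleton gaps are independent Gamma variables. Given the skeleton, the assigned points are independent and uniform in their intervals. The posterior density of the skeleton is therefore proportional to
$$
e^{-X_N}\prod_IG_I^{\,i_{I+1}-i_I-1-r_I}\prod_{j\text{ selected}}\ell_j(Z)
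$$
on the open polyhedron specified by the $I(j)$. Here $\ell_j(Z)$ is the linear form $\mu_j-Z_{I(j)}$ or $Z_{I(j)+1}-\mu_j$, according to the recorded side.

For a direction $u=(u_j)$ with $u_0=0$, write $\Delta_Iu=u_{I+1}-u_I$. The Hessian of the negative log-density is at least
$$
\mathcal E(u)=\sum_I\frac{(\Delta_Iu)^2}{G_I^2}+\sum_{j\text{ selected}}\frac{\ell_j(u)^2}{\ell_j(Z)^2}.
$$

Identify $u$ with the piecewise linear function satisfying $u(Z_j)=u_j$, extended by constants outside the block. By (2), $A_{m+1}-A_m$ is a linear functional of the skeleton. Its value on $u$ is
$$
\Lambda_m(u)=\mathbb E_\xi u(Y_{m+\xi})-u(Y_m).
$$
Applying Brascamp–Lieb and averaging over $\mathcal O$ gives
$$
\mathbb E_0\operatorname{Var}(A_{m+1}-A_m\mid\mathcal O)\le\mathbb E_0\sup_{\mathcal E(u)=1}\Lambda_m(u)^2.\tag{8}
$$
Since $|\Lambda_m(u)|\le\sum_I|\Delta_Iu|$, the supremum is always at most $\sum_IG_I^2$. Events of negligible probability therefore contribute negligibly to (8).

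*Step 2: control of the generator.* Fix a regular configuration satisfying Theorem 1, and let $\mathcal E(u)=1$. Each skeleton interval contains at most two midpoints, so all are selected. Since $\ell_j(Z)\le G_{I(j)}\le2\sigma$,
$$
\sum_I(\Delta_Iu)^2+\sum_j\ell_j(u)^2\le4\sigma^2.
$$
Put $\mathcal Lu(x)=\frac12u(x+R(x))+\frac12u(x-R(x))-u(x)$. For $x\in[\mu_j,\mu_{j+1}]$, the points $x-R(x)$ and $x+R(x)$ lie in skeleton intervals $j$ and $j+\nu$. Hence
$$
|\mathcal Lu(x)|\le|\ell_j(u)|+|\Delta_ju|+|\Delta_{j+\nu}u|+\sum_{I=I(j)}^{I(j+1)}|\Delta_Iu|.
$$
The last sum has at most three terms, and each increment occurs for boundedly many $j$. Let $h$ be $\mathcal Lu$ between the first and last midpoints of the block, and zero elsewhere. We obtain
$$
\|h\|_*\lesssim1,\qquad\|u'\|_2\lesssim1.\tag{9}
$$

*Step 3: running the walk.* Let $2H\le m<3H$, and start the walk at $Y_m$. W.o.p. over the signs, $|S_t|\le2H$ and
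$$
|W_t-Y_m-KS_t/2|\le\sqrt{KT}\log^2n\qquad(t\le T).
$$
On this event the walk stays between the extreme midpoints of the block. The complement contributes negligibly below, since the oscillation of $u$ is at most polynomial in $n$. By Dynkin's formula, Theorem 1(ii) and (9),
$$
|\mathsf Eu(W_T)-u(Y_m)|=\Big|\sum_{t<T}\mathsf E\,\mathcal Lu(W_t)\Big|\lesssim K^{1/4}.
$$

On the same event, both $W_T$ and $Y_{m+\xi}$ are within $E=C\sqrt{KT}\log^2n$ of $Y_m+K\xi$. Let $w(y)=\mathsf P(|y-Y_m-K\xi|\le E)$. Then $\int w=2E$. The atoms of $\xi$ have mass at most $C/\sqrt T$, so
$$
\|w\|_\infty\le C(E/K+1)/\sqrt T\lesssim T^{-1/2}.
$$
Consequently $\|w\|_2^2\lesssim\sqrt K$. Up to a negligible term,
$$
\mathsf E|u(W_T)-u(Y_{m+\xi})|\le\int|u'|w\lesssim K^{1/4}.
$$
Thus $|\Lambda_m(u)|\lesssim K^{1/4}$, and the right side of (8) is $\lesssim\sqrt K$.

*Step 4: taking logarithms.* Let $\bar A=\mathbb E_0A_m\asymp KT$. Summing the $H$ increments shows that $(A_{3H}-A_{2H})/\bar A$ can be predicted from $\mathcal O$ with $L^2$ error
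$$
\lesssim HK^{1/4}/(KT)\lesssim K^{1/4}/B.
$$
Each $A_m/\bar A$ is a weighted average of standard exponentials with weights at most $C/B$. By Bernstein's inequality, w.o.p.
$$
|A_m/\bar A-1|\lesssim B^{-1/2}.\tag{10}
$$
All fixed moments of $A_m$ and $\log A_m$ are at most polynomial in $n$. Hence $\theta$ differs from $(A_{3H}-A_{2H})/\bar A$ by $\lesssim1/B$ in $L^2$. The conditional expectation $\hat\theta$ is at least as accurate as any predictor based on $\mathcal O$, which proves the theorem. ∎

### A.5 Proof of Theorem 3

Assumption 1 is invariant under reflection. The loss for an arbitrarily chosen orientation is at most the sum of the losses for the two orientations. It therefore suffices to analyze the correct one.

**The case $k\le n^{5/9}$.** Let $e_b=\hat\theta_b-\theta_b$ and $v=\sqrt K/B^2$. The error $e_b$ is invariant under translation and scaling of its block. If the interior points of the block are uniform, then $e_b$ has mean zero and, by Theorem 2, variance $\lesssim v$.

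Split the blocks according to $b$ modulo $5$. Blocks in one class have disjoint interiors, so their errors are independent given the endpoints of that class. By (3), we may assume that all these blocks have length at most $CN/n$.

Let $\mathscr L$ be the likelihood ratio of one block's interior points with respect to uniform points. It is a product of $N-1$ independent factors, each with logarithm bounded by $CN/n$ in absolute value. Therefore
$$
\mathbb E_0(\mathscr L-1)^2\le CN^3/n^2\lesssim n^{-1/5},
$$
and $\mathbb P_0(\mathscr L>2)$ is negligible by Hoeffding's inequality. Cauchy–Schwarz for the mean, and Hölder's inequality on $\{\mathscr L>2\}$ for the second moment, give conditionally on the endpoints
$$
|\mathbb E_pe_b|\lesssim\sqrt v\,B^{3/2}/n,\qquad\mathbb E_pe_b^2\lesssim v.
$$
There are at most $n/B$ blocks. By Doob's inequality, the maximal absolute partial sum of errors in each class has conditional expectation $\lesssim\sqrt{nv/B}+\sqrt{vB}$.

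The true values telescope to $\log A_{(b+2)H}-\log A_{2H}$, where now $Y_m=X_{1+mK}$. By the quantile transformation, each sample spacing is a uniform spacing divided by a value of $p$ within that spacing. Uniform spacings are independent exponentials divided by a common sum. By (10), w.o.p. $\log A_m+f(Y_m)$ is therefore constant in $m$ up to an error $\lesssim B^{-1/2}+B/n$. Passing from $Y_{(b+2)H}$ to a vertex assigned to block $b$ costs another $\lesssim B/n$. Altogether,
$$
\mathcal R_n(k)\lesssim\frac{\sqrt n\,K^{1/4}}{B^{3/2}}+\frac{K^{1/4}}{\sqrt B}+\frac Bn.
$$
For $k\le n^{2/5}$ we have $B\asymp K^{3/2}$, which gives (i). For $n^{2/5}\le k\le n^{5/9}$ we have $B\asymp n^{3/5}$, and the bound tends to zero.

**The case $n^{5/9}<k=o(n)$.** Here we sum left–right imbalances, following the idea of [1]. Put $h=\lfloor K/2\rfloor$ and use the windows $a=1,1+h,1+2h,\dots$ Let $f_a^-$ and $f_a^+$ be the averages of $f$ on $[X_a,M_a]$ and $[M_a,X_{a+K}]$. Given the endpoints, $J_a$ is binomial with $k$ trials. By (3), its success probability is w.o.p.
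$$
\tfrac12+\tfrac14(f_a^--f_a^+)+O(K^2/n^2).
$$
We estimate $f$ by partial sums of $2-4J_a/k$. Splitting the windows into three classes with disjoint interiors, Doob's inequality bounds the expected maximal noise by $C\sqrt n/K$.

W.o.p., $|J_a-h|\le C(\sqrt K\log n+K^2/n)$ for every $a$. By (3), the endpoints of the intervals defining $f_a^+$ and $f_{a+h}^-$ then differ by at most $C(\sqrt K\log n+K^2/n)/n$. The same bound holds for the two averages. Summing over $O(n/K)$ windows gives
$$
\mathcal R_n(k)\le C\Big(\frac{\sqrt n}K+\frac{\log n}{\sqrt K}+\frac Kn\Big)\longrightarrow0.\qquad∎
$$

### A.6 Proof of Theorem 4

For $0\le\alpha\le1/4$, let $X_0=0$, and let the spacings $g_j=X_j-X_{j-1}$ be independent exponentials with rates
$$
\lambda_j=1-\alpha(j-1)/n,\qquad1\le j\le n.
$$
Denote the density of $(X_1,\dots,X_n)$ by $\pi_\alpha$, and the law of its sorted graph by $P_\alpha$. We first prove that
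$$
\operatorname{TV}(P_0,P_\alpha)\le C\alpha K^2(\log n)^{5/2}/\sqrt n.\tag{11}
$$

By (1), the graph is constant on the cells cut out by the hyperplanes
$$
X_j=X_{j-1}\quad\text{and}\quad X_a+X_{a+K}=2X_i\quad(1\le a<i<a+K\le n).\tag{12}
$$
Put $\beta_j=\partial_\alpha\log\lambda_j$ and $V_j=\sum_{l\le j}\beta_lg_l$. Then $|\beta_j-\beta_l|\le4|j-l|/n$, and
$$
\partial_\alpha\pi_\alpha=\pi_\alpha\sum_j\beta_j(1-\lambda_jg_j)=\operatorname{div}(\pi_\alpha V).\tag{13}
$$
We construct a small field $U$ such that $V-U$ is tangent to all the hyperplanes (12).

*Step 1: construction.* Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$. Let $Q_j$ be the largest number of points among $X_0,\dots,X_j$ in a unit interval, and put $Q=Q_n$. Set $\rho_j=\rho/Q_{j-1}^2$, where $\rho\in(0,1)$ is a small absolute constant.

For $a=j-K\ge1$ and $a<i<j$, define
$$
\eta_{j,i}=\sum_{l=i+1}^{j-1}(\beta_l-\beta_j)g_l-\sum_{l=a+1}^{i}(\beta_l-\beta_j)g_l.
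$$
This is $\mathcal F_{j-1}$-measurable, and it equals $V_a+V_j-2V_i$ when $X_j=2X_i-X_a$. Moreover,
$$
|\eta_{j,i}|\le\frac{4K}n(X_{j-1}-X_a),\qquad|\eta_{j,i+1}-\eta_{j,i}|\le\frac{8K}ng_{i+1}.\tag{14}
$$
Let $\Theta=(4K/n)(1+K\max_lg_l)$, so that $|\eta_{j,i}|\le\Theta$. Exponential and Poisson tail bounds give
$$
\|\Theta\|_{L^4}\le CK^2\log n/n,\qquad\|Q\|_{L^6}\le C\log n.\tag{15}
$$

Starting from $U_0=0$, define $U_j=\varphi_j(X_j)$ recursively. The $\mathcal F_{j-1}$-measurable function $\varphi_j$ on $[X_{j-1},\infty)$ has the following knots and values:

- the knot $X_{j-1}$, with value $U_{j-1}$;
- if $a=j-K\ge1$, each knot $t_i=2X_i-X_a>X_{j-1}$ with $a<i<j$, with value $v_i=2U_i-U_a+\eta_{j,i}$.

Place a tent of height one at each knot. On either side it falls linearly to zero over the smaller of $\rho_j$ and the distance to the next knot. Let $\varphi_j$ be the sum of these tents multiplied by their values. The tents sum to at most one, and $\varphi_j$ takes the prescribed value at every knot. Thus $V-U$ has the required tangency.*Step 2: size of $U$.* For a knot $t$ at step $j$,
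$$
\mathbb P(|X_j-t|\le\rho_j\mid\mathcal F_{j-1})\le4\rho_je^{-|t-X_{j-1}|/2}.
$$
The weights $\omega_{j,i}=e^{-|2X_i-X_{j-K}-X_{j-1}|/2}$, for $j-K<i<j$, satisfy the deterministic bounds
$$
\sum_i\omega_{j,i}\le CQ_{j-1},\qquad\sum_j\omega_{j,i}\le CQ,\qquad\sum_j\frac{\omega_{j,i}}{Q_{j-1}^2}\le C.\tag{16}
$$
The first follows by grouping the $X_i$ into unit intervals. For the other two, group the increasing sequence $X_{j-K}+X_{j-1}$ into unit intervals. Within one group the points $X_{j-1}$ also lie in a unit interval, so the $l$th member has $Q_{j-1}\ge l$.

Now $|U_j|^4$ is at most the sum of the fourth powers of the values at knots within $\rho_j$ of $X_j$. By (16),
$$
\sum_j\mathbb E|U_j|^4\le C\rho\Big(\sum_j\mathbb E|U_j|^4+n\mathbb E\Theta^4\Big).
$$
These moments are finite because $|U_j|\le4^j\Theta$. For small $\rho$, we conclude that $\sum_j\mathbb E|U_j|^4\le n\mathbb E\Theta^4$.

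Set $\gamma=2-1/\log n$ and
$$
\Xi=\sum_j|U_j|^\gamma+n\Theta^\gamma,\qquad\Upsilon=n\log^3n\,(K^2\log n/n)^\gamma.
$$
Hölder's inequality and (15) give
$$
\mathbb E[Q^3\Xi]+\log n\ \mathbb E[Q^2\Xi]\le C\Upsilon.\tag{17}
$$

*Step 3: slopes.* We bound $\Sigma=\sum_j\mathbb E|\varphi_j'(X_j)|^\gamma$. Call an interval between consecutive knots *short* if its length is at most $\rho_j$. On a short interval, $\varphi_j$ is linear. There are three cases.

(a) *$X_j$ lies in no short interval.* At most two tents contribute, each with slope $\pm1/\rho_j$. Since $\rho_j^{1-\gamma}\le Q^2/\rho$, equation (16) bounds the total contribution by $C\rho^{-1}\mathbb E[Q^3\Xi]$.

(b) *$X_j$ lies in a short interval $[t_i,t_{i+1}]$.* Its length is $2g_{i+1}$, so (14) gives
$$
|\varphi_j'(X_j)|\le|U_{i+1}-U_i|/g_{i+1}+4K/n.
$$
This case has conditional probability at most $4\rho_j\omega_{j,i}$. Hardy's inequality, with the exponential density as weight, gives
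$$
\mathbb E\big|(U_{i+1}-U_i)/g_{i+1}\big|^\gamma\le C\,\mathbb E|\varphi_{i+1}'(X_{i+1})|^\gamma.
$$
By (16), the total contribution is at most $C\rho\Sigma+Cn\mathbb E\Theta^\gamma$.

(c) *$X_j$ lies in a short interval $[X_{j-1},t_i]$, of length $d$.* This has conditional probability at most $d$. The contribution of step $j$ is thus at most
$$
\mathbb E\big[|v_i-U_{j-1}|^\gamma d^{1-\gamma}\mathbf 1_{\{d\le1\}}\big],\tag{18}
$$
where $t_i$ is the first knot after $X_{j-1}$.

Condition on $\mathcal F_{j-2}$. If $i=j-1$, then $d=X_{j-1}-X_a\ge X_{j-1}-X_{j-2}$. In every case, therefore, $d\ge\operatorname{dist}(X_{j-1},\Pi)$ for the $\mathcal F_{j-2}$-measurable set
$$
\Pi=\{X_{j-2}\}\cup\{2X_l-X_a:a<l\le j-2\}.
$$
The integral of $\operatorname{dist}(\cdot,\Pi)^{1-\gamma}$ over any interval of length $2$ is at most $CQ_{j-2}/(2-\gamma)=CQ_{j-2}\log n$.

On $\{d\le1\}$, we have
$$
|v_i-U_{j-1}|^\gamma\le C\sum_{(z,w)}w^\gamma\mathbf 1_{\{|X_{j-1}-z|\le1\}},
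$$
where the sum runs over the following $\mathcal F_{j-2}$-measurable pairs:

- the knots of step $j-1$, with the absolute values prescribed there, which account for $U_{j-1}$;
- $z=2X_l-X_a$ and $w=2|U_l|+|U_a|+8K(X_l-X_a)/n$, for $a<l\le j-2$, which account for $v_i$ when $i\le j-2$;
- $z=X_{j-2}$ and $w=|U_a|+4K/n$, which accounts for the rest of $v_i$ when $i=j-1$.

The second item uses (14) and $X_{j-1}-X_a\le2(X_i-X_a)$.

Integrating over $X_{j-1}$, each pair contributes at most $CQ_{j-2}\log n\ w^\gamma e^{-|z-X_{j-2}|/2}$. The first two bounds in (16) also hold with $X_{j-2}$ in place of $X_{j-1}$ in the weights. Summing (18) over $j$ therefore gives at most $C\log n\ \mathbb E[Q^2\Xi]$.

Case (b) refers only to earlier slopes, so induction on $j$ shows that $\Sigma$ is finite. Choose $\rho$ small enough to absorb $C\rho\Sigma$. Then (17) gives $\Sigma\le C\Upsilon$.

*Step 4: integration by parts.* Direct differentiation gives
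$$
\frac{\operatorname{div}(\pi_\alpha U)}{\pi_\alpha}=\sum_jD_j,\qquad D_j=\varphi_j'(X_j)-\lambda_j(U_j-U_{j-1}).
$$
Since $\varphi_j(X_{j-1})=U_{j-1}$, integration against the exponential density shows that $\mathbb E[D_j\mid\mathcal F_{j-1}]=0$. Steps 2 and 3 give $\sum_j\mathbb E|D_j|^\gamma\le C\Upsilon$. By the von Bahr–Esseen inequality and $n^{1/\gamma}\le C\sqrt n$,
$$
\mathbb E\Big|\sum_jD_j\Big|\le C\Upsilon^{1/\gamma}\le CK^2(\log n)^{5/2}/\sqrt n.\tag{19}
$$

Each $U_j$ is Lipschitz in $X_j$ when the other coordinates are fixed, grows at most linearly, and has an integrable $j$th derivative. On a cell of (12), we may therefore integrate each term of $\operatorname{div}(\pi_\alpha(V-U))$ in its own coordinate. The boundary terms cancel on every facet by tangency. By (13), for every set $\mathcal A$ of graphs,
$$
\frac d{d\alpha}P_\alpha(\mathcal A)=\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_jD_j\Big].
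$$
Integrating (19) in $\alpha$ proves (11).

*Step 5: reduction to testing.* Choose an integer $n'\ge4n$ such that
$$
\alpha=n/n'\asymp\min\{1,\sqrt n/(k^2\log^3n)\}.
$$
The law $P_0$ is that of the sorted graph of a uniform sample. By Rényi's representation [16], the spacings of $n'$ standard exponential observations are independent, with rates $n'-j+1=n'\lambda_j$. The graph of the first $n$ order statistics thus has law $P_\alpha$.

Let $b$ be the next order statistic. Given $b$, the first $n$ points divided by $b$ form a sorted sample from the density proportional to $e^{-bx}$ on $[0,1]$. With probability tending to one, $0.9\alpha\le b\le2\alpha$, so this density satisfies Assumption 1. With probability tending to one, its logarithm also has oscillation at least $0.8\alpha$ on the sample.

The observed graph is a uniform random relabeling of the sorted one. Given an estimator, let $O=\max_i\hat f_i-\min_i\hat f_i$. By (11),
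$$
P_0(O\ge0.4\alpha)+P_\alpha(O<0.4\alpha)\ge1-o(1).
$$
Up to an event of probability $o(1)$, either outcome forces a loss of at least $0.4\alpha$ under an admissible density. Hence $\mathcal R_n(k)\ge c\alpha$. ∎

### A.7 Proof of Corollary 5

(i) This combines Theorems 3 and 4 with the trivial bound $\mathcal R_n(k)\le1$.

(ii) The upper bound is trivial for $k<n^{1/4}$. Otherwise, sort the vertices by $a_i$, which changes ranks by $O(K)$. Assign to the vertex in place $i$ the position
$$
\sum_{j\le i}e^{-\hat f_j}\Big/\sum_je^{-\hat f_j}.
$$
W.o.p., $n^{-1}\sum_{X_j\le x}1/p(X_j)$ is within $\lesssim n^{-1/2}$ of $x$, uniformly in $x$. The position error is therefore $\lesssim$ the loss of $\hat f$ plus $n^{-1/2}+K/n$.

For the lower bound, use the two hypotheses of Step 5 above. The reflection-invariant quantity $|n^{-1}\sum_iX_i-1/2|$ is $O_{\mathbb P}(n^{-1/2})$ under the first. Under the second it is at least $c\alpha$ with probability tending to one, because $\alpha\gg n^{-1/2}$. The same testing argument applies.

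(iii) Constants here may depend on $\Gamma$. Uniformly in $x$,
$$
|\Gamma(x+u)-\Gamma(x)|^2=u^2-|\Gamma''(x)|^2u^4/12+O(|u|^5).
$$
The distance increases with $|u|$ on each side of $0$ for small $u$. By injectivity, it is bounded below when $|u|$ is bounded below. W.o.p., all windows have length at most $w=C(K+\log^2n)/n$.

The graphs on the curve and on the line then agree unless some $X_i$ with $a<i<a+K$ lies within $Cw^4$ of $M_a$. Conditioning on the endpoints bounds this probability by
$$
\sum_aCkw^4\,\mathbb E[(X_{a+K}-X_a)^{-1}]\le Cn^2w^4\lesssim n^{-2/3}.
$$
The two minimax risks thus differ by $\lesssim n^{-2/3}$, which is of smaller order than the lower bound in (i). ∎
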